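# OPTIMAL $L^1$ CONVERGENCE OF THE ARGUMENT FUNCTION IN THE FAST LEGENDRE–FENCHEL TRANSFORM OF SEMICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of the maximizers returned by the fast Legendre–Fenchel transform of a semiconvex function on a cube of dimension $d\ge2$. On the Cartesian grid with $N^d$ nodes, their worst-case $L^1$ error is of order exactly $N^{-1/2}$. If one takes $d$ copies of the grid and shifts their layers at random, the cost remains $O(N^d)$ and, with high probability, the worst-case error becomes $O(N^{-d/(2d-1)})$. No method using $O(N^d)$ values at prescribed points has a better order, even for convex Lipschitz functions. The same order is obtained for the gradient of Hopf's solution of a Hamilton–Jacobi equation, when the Hamiltonian is $C^{1,1}$ and the initial datum is convex, Lipschitz, and of class $C^{1,1/(2d-1)}$.

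**Key words.** Legendre–Fenchel transform, argument function, optimal recovery, Hopf's formula

**AMS subject classifications.** Primary, 65D15, 26B25; Secondary, 49L25, 52A22

**1. Introduction.** Let $I:=[0,1]$ and let $u$ be a proper lower semicontinuous function on $I^d$. In its Legendre–Fenchel transform

$$u^*(y):=\max_{x\in I^d}\{x\cdot y-u(x)\},\qquad y\in\mathbb R^d, \tag{1.1}$$

the maximizer is unique for almost every $y$ and equals $Du^*(y)$. Following Corrias [C], we call it the *argument function* and denote it by $h(y)$. Restricting $x$ to a finite set $X\subset I^d$ gives the discrete transform $u_X^*$ and a discrete argument function $h_X$. For $X=I_N^d$, where $I_N:=\{1/N,\dots,1\}$, both are computed on $I_N^d$ in $O(N^d\log N)$ operations by the algorithm of Brenier [Br] analyzed in [C], and in $O(N^d)$ operations by that of Lucet [Lu].

Often $h$ is the quantity of interest. In Hopf's formula it is the gradient of the solution, and in [C, §5] its discrete version serves directly as the numerical solution of a conservation law. For convex $u$ in one dimension it is accurate to $1/N$. In higher dimension, for Lipschitz $u$, [C, Thm. 2.6] only places the graphs of the exact and discrete subdifferentials within $O(N^{-1/2})$ of each other. We ask whether this square root is real and, if so, whether other nodes can avoid it without slowing down the algorithm.

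Throughout, $d\ge2$, $N\ge2$, and $q:=2-1/d$. For $M\ge2$, let $\mathcal C_M$ be the class of lower semicontinuous functions $u:I^d\to\mathbb R\cup\{+\infty\}$ such that

$$\begin{cases}u+M|x|^2\ \text{is convex},\qquad u\ge-M,\\ u\le M\ \text{on some closed ball } B\subset I^d \text{ of radius } 1/M.\end{cases} \tag{1.2}$$

These classes allow creases, convex constraints, and the smooth nonconvex terms that occur in Hopf's formula. For $M$ larger than a constant depending on $d$, we prove the following.

First, on $I_N^d$ the worst $L^1$ error over $\mathcal C_M$ is of order exactly $N^{-1/2}$. Second, let $X_\theta$ be the union of $d$ grids whose layers have been shifted at random. With probability at least $1-dN^{-2}$,

$$\sup_{u\in\mathcal C_M}\|h_{X_\theta}-h\|_{L^p(I^d)}\le C\,N^{-d/(2d-1)},\qquad 1\le p<q, \tag{1.3}$$

and the transform still costs $O(N^d)$ operations. The order is thus $2/3$ in the plane and $3/5$ in space. Third, every method that uses $n$ values of $u$ at prescribed points has worst-case $L^1$ error at least $cn^{-1/(2d-1)}$, so that (1.3) is optimal up to the constant. Fewer than $d$ grids cannot improve on the order $1/2$. For $q\le p<\infty$ the best error over $\mathcal C_M$ with $O(N^d)$ prescribed points is $N^{-1/p}$, up to a logarithmic factor.

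The exponents come from functions with a crease along a line. Their near-maximizers fill tubes of length $\delta$ and radius $\delta^2$. A Cartesian grid can miss such tubes when $\delta^2\approx1/N$, whereas a volume count suggests the threshold $\delta^{2d-1}\approx N^{-d}$.

The exponent $1/2$ is the best that we have found in the literature for (1.1) at this level of regularity. It also occurs in Berman's estimate for semidiscrete transport maps in the regular case [Be]. The optimal recovery of a convex function itself from point values, in $L^p$ norms, is studied by Bonito et al. [BCD]. Our problem is different because a crease is a null set in $x$ but may be seen by a set of slopes $y$ of positive measure. The role of empty caps is familiar from random polytopes [BL].

Grids with shifted layers go back to Peres's construction of a dense forest, a point set that comes close to every long segment; see [Bi], [A], [T]. Meeting all convex sets of volume $C/n$ with $n$ points is a form of Danzer's problem [SW], and the $\varepsilon$-net theorem [HW] achieves this only with an extra logarithm. We avoid that loss by allowing empty tubes. The tubes generated by one function form slowly varying chains, and these chains can be counted. The counting is in the spirit of the Peierls argument and of [LS]. The slow variation is related to the Lipschitz behaviour of approximate subdifferentials [HU].

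Section 2 describes the algorithm and proves the upper bounds. Section 3 contains the lower bounds, and §4 treats Hamilton–Jacobi equations. All estimates concern the worst case with nodes chosen in advance, and no numerical experiments are reported.

**2. Convergence of the argument function.** In this section $C$ and $c$ denote positive constants depending only on $d$ and $M$, and on $p$ in $L^p$ estimates.

**2.1. The algorithm on staggered grids.** Write $x^{(i)}$ for the vector $x$ with its $i$th coordinate deleted. Given $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_k\in[0,1)^{d-1}$, set

$$X_\theta^i:=\bigcup_{k=1}^N\Big\{x:\ x_i=\frac kN,\quad x^{(i)}\in I_N^{d-1}-\frac{\theta_k}N\Big\},\qquad X_\theta:=\bigcup_{i=1}^dX_\theta^i. \tag{2.1}$$

The $N$ sets in the first union are the *layers* of $X_\theta^i$. The set $X_\theta\subset I^d$ has at most $dN^d$ points. Each $X=X_\theta^i$, like $X=I_N^d$, satisfies

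$$\operatorname{dist}(x,X)\le\sqrt d/N\qquad\forall\ x\in I^d. \tag{2.2}$$

PROPOSITION 2.1. *For every $\theta$, the values of $u_{X_\theta}^*$ and $h_{X_\theta}$ on $I_N^d$ can be computed in $O(N^d)$ arithmetic operations and comparisons.*

*Proof.* A one-dimensional transform between two ordered sets of $O(N)$ points costs $O(N)$ operations, maximizers included [Lu]. Nodes with value $+\infty$ are discarded. We have

$$u^*_{X^d_\theta}(y)=\max_{1\le k\le N}\Big\{\frac kN\,y_d+\max_{x'\in I_N^{d-1}-\theta_k/N}\big\{x'\cdot y^{(d)}-u(x',k/N)\big\}\Big\}.$$

For each $k$, the inner maximum is a transform between two product grids. It factors into one-dimensional transforms and costs $O(N^{d-1})$. The outer maximum is a one-dimensional transform for each of the $N^{d-1}$ values of $y^{(d)}$. We treat the other $X^i_\theta$ in the same way and keep the largest of the $d$ results. □

**2.2. The error along a line.** To allow for inexact data, we call a measurable map $\tilde h:I^d\to I^d$ an *$\eta$-argument function* for $(u,X)$, where $\eta\ge0$, if

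$$\tilde h(y)\cdot y-u(\tilde h(y))\ge u_X^*(y)-\eta\qquad\forall\ y\in I^d. \tag{2.3}$$

The map $h_X$ has this property with $\eta=0$. The property is preserved when $X$ is replaced by a subset. We begin with the order that follows from (2.2) alone, an integral counterpart of [C, Thm. 2.6].

PROPOSITION 2.2. *Let $u\in\mathcal C_M$, and assume* (2.2) *and* (2.3). *Then, for all $\ell>0$,*

$$\operatorname{meas}\{y\in I^d:\ |\tilde h(y)-h(y)|>\ell\}\le C(N^{-1}+\eta)\,\ell^{-2}.$$

*In particular, $\|h_X-h\|_{L^p(I^d)}\le CN^{-1/2}$ for $1\le p<2$.*

The proof uses two lemmas that will also serve for the staggered grids. Fix $i$ and write $y=(y',t)$, with $y'=y^{(i)}$ and $t=y_i$.

LEMMA 2.3. *There is a function $V\ge0$ on $I^{d-1}$, with $\int V\le d$, that has the following property. If $u^*$ is differentiable at $(y',t_j)$ for $0\le t_0<\dots<t_J\le1$, and the points $a^j:=h(y',t_j)$ have strictly increasing $i$th coordinates, then*

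$$\sum_{j<J}\frac{|a^{j+1}-a^j|^2}{a_i^{j+1}-a_i^j}\le V(y').$$

*Proof.* Let $f_m$ be mollifications of $u^*$. They are convex, $Df_m$ takes values in $I^d$, and $Df_m\to Du^*$ wherever $u^*$ is differentiable. The functions

$$V_m(y'):=\int_0^1\operatorname{tr}D^2f_m(y',t)\,dt$$

satisfy $\int V_m\le d$. A positive semidefinite matrix $A$ satisfies $|Ae_i|^2\le A_{ii}\operatorname{tr}A$. Hence, for $b^j:=Df_m(y',t_j)$, the Cauchy–Schwarz inequality gives

$$|b^{j+1}-b^j|^2\le(b_i^{j+1}-b_i^j)\int_{t_j}^{t_{j+1}}\operatorname{tr}D^2f_m(y',t)\,dt.$$

Divide by the first factor, sum over $j$, and let $m\to\infty$. By Fatou's lemma, $V:=\liminf V_m$ has the required properties. □

For almost every $y'$, we have $W:=1+V(y')<\infty$ and $u^*$ is differentiable at $(y',t)$ for almost every $t$. Fix such a $y'$ and a number $\ell\in(0,1]$.

Let $\gamma(t)$ be the right derivative of $t\mapsto u^*(y',t)$. It is nondecreasing and right continuous, with values in $I$. Set $t_0:=0$ and

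$$t_{j+1}:=\min\{t\in(t_j,1):\ \gamma(t)\ge\gamma(t_j)+\ell\}$$

as long as this set is nonempty. The last index $J$ is at most $1/\ell$. We put $t_{J+1}:=1$ and $y^j:=(y',t_j)$.

For $j\le J$, let $a^j$ be a limit of $h(y',t)$ along points of differentiability decreasing to $t_j$. By lower semicontinuity, $a^j$ is a maximizer in (1.1) at $y^j$, and $a_i^j=\gamma(t_j)$. For $j<J$ define

$$s_j:=t_{j+1}-t_j+\frac{|a^{j+1}-a^j|^2}{a_i^{j+1}-a_i^j}.$$

This definition and a passage to the limit in Lemma 2.3 give

$$s_j\ge|y^{j+1}-y^j|+|a^{j+1}-a^j|\ge\ell,\qquad\sum_{j<J}s_j\le W. \tag{2.4}$$

We measure the quality of the nodes near $a^j$ by means of

$$F_j(x):=u(x)+u^*(y^j)-x\cdot y^j+M|x-a^j|^2,$$

$$\Sigma_j:=\{x\in I^d:\ |x_i-a_i^j|<\ell/2\},\qquad\rho_j:=\inf_{X\cap\Sigma_j}F_j.$$

The slabs $\Sigma_j$ are pairwise disjoint. By (1.2), $F_j$ is convex and

$$F_j(a^j)=0,\qquad F_j(x)\ge|x-a^j|^2,\qquad F_j\le C_0:=2M+d+Md\quad\text{on }B. \tag{2.5}$$

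It follows that, for $0<\tau\le1$, on the ball $a^j+\tau(B-a^j)$ of radius $\tau/M$ we have

$$F_j\le C_0\tau,\qquad|x_i-a_i^j|\le\tau. \tag{2.6}$$

Taking $\tau=M\sqrt d/N$ and using (2.2), we obtain

$$\rho_j\le C_0M\sqrt d/N\qquad\text{if }\ N\ell>2M\sqrt d. \tag{2.7}$$

LEMMA 2.4. *Under* (2.3),

$$\operatorname{meas}\{t\in I:\ \tilde h_i(y',t)<h_i(y',t)-3\ell\}\le\frac1\ell\sum_{j=0}^J(\rho_j+\eta).$$

*Proof.* We may assume that all $\rho_j$ are finite. Let $t\in[t_j,t_{j+1})$ belong to the set on the left, and put $y=(y',t)$ and $z=\tilde h(y)$. Since $\gamma(t)<a_i^j+\ell$, we have $z_i<a_i^j-2\ell$. If $x\in X\cap\Sigma_j$ realizes $\rho_j$, then $x_i-z_i>\ell$. Moreover,

$$x\cdot y^j-u(x)\ge u^*(y^j)-\rho_j,\qquad z\cdot y^j-u(z)\le u^*(y^j).$$

Therefore

$$\eta\ge[x\cdot y-u(x)]-[z\cdot y-u(z)]\ge-\rho_j+(t-t_j)\ell,$$

so that $t-t_j\le(\rho_j+\eta)/\ell$. □

*Proof of Proposition* 2.2. Let $\ell\le1$. If $N\ell>2M\sqrt d$, then Lemma 2.4, (2.7), and $J+1\le2/\ell$ give

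$$\operatorname{meas}\{\tilde h_i<h_i-3\ell\}\le C(N^{-1}+\eta)\ell^{-2}.$$

For smaller $\ell$ this bound is trivial. The set $\{\tilde h_i>h_i+3\ell\}$ is treated by running along each line from $t=1$ to $t=0$, with left derivatives in place of right ones. We now sum over $i$ and replace $\ell$ by $\ell/(3\sqrt d)$. This covers all levels, since $|\tilde h-h|\le\sqrt d$. Integration of the distribution function gives the $L^p$ bound. □

**2.3. The order on staggered grids.** Our main result is the following.

THEOREM 2.5. *Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,1)^{d-1}$. There is an event of probability at least $1-dN^{-2}$ on which the following estimates hold for all $M\ge2$, all $u\in\mathcal C_M$, and all $\eta$-argument functions $\tilde h$ for $(u,X_\theta)$.*

(i) *For every $\ell\ge N^{-1/q}$,*

$$\operatorname{meas}\{y\in I^d:\ |\tilde h(y)-h(y)|>\ell\}\le C\Big(\frac{\log(2N\ell^q)}{N\ell^q}+\frac\eta{\ell^2}\Big). \tag{2.8}$$

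(ii) *If $\eta\le MN^{-2/q}$, and in particular if $\tilde h=h_{X_\theta}$, then*

$$\|\tilde h-h\|_{L^p(I^d)}\le\begin{cases}CN^{-d/(2d-1)}&\text{if }1\le p<q,\\ C(N^{-1}\log^2N)^{1/p}&\text{if }q\le p<\infty.\end{cases}$$

The event is supplied by a geometric lemma that does not involve $u$. We need three definitions.

Two convex sets $K,K'$ are *$\kappa$-close* if there are $a\in K$ and $a'\in K'$ with

$$K'\subset a+\kappa(K-a),\qquad K\subset a'+\kappa(K'-a').$$

A closed ellipsoid $E$ *fits* $K$ if $E\subset K$ and $K$ is contained in the dilate of $E$ by the factor $3d$ about its centre. Finally, for fixed $i$, let $w(E)$ be the expected number of layers of $X_\theta^i$ that meet $E$.

LEMMA 2.6. *There is a constant $A=A(d)$ such that, for each $i$, the following holds with probability at least $1-N^{-2}$. Let $K_1,\dots,K_m$ be any convex subsets of $I^d$ with nonempty interiors which contain no point of $X_\theta^i$ and have pairwise disjoint projections on the $i$th axis. Put $K_0:=I^d$, and suppose that $K_{r-1}$ and $K_r$ are $\kappa_r$-close, where the $\kappa_r\ge2$ are integers. Then there are ellipsoids $E_r$ fitting $K_r$ such that*

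$$\sum_{r=1}^mw(E_r)\le2\log N+A\sum_{r=1}^m\log\kappa_r. \tag{2.9}$$

*Proof.* Let $\mathbb B$ be the closed unit ball. For each integer $\kappa\ge2$ we first construct a family $\mathcal S_\kappa$ of at most $\kappa^{A_0}$ invertible affine maps, $A_0=A_0(d)$, with this property: if $T$ is invertible and affine, $T\mathbb B$ fits $K$, and $K'$ is $\kappa$-close to $K$, then $TS\mathbb B$ fits $K'$ for some $S\in\mathcal S_\kappa$.

By affine invariance we may take $T$ to be the identity. Then $K'$ lies in $6d\kappa\mathbb B$ and contains a ball of radius $1/\kappa$. John's theorem [J] provides a vector $b$ and a matrix $P$ with

$$b+P\mathbb B\subset\overline{K'}\subset b+dP\mathbb B.$$

Hence $|b|,\|P\|\le6d\kappa$ and $\|P^{-1}\|\le d\kappa$. Round the entries of $b$ and $P/2$ to multiples of $1/(8d^2\kappa)$, obtaining $b'$ and $P'$. Then

$$|P^{-1}(b'-b)|\le\tfrac18,\qquad\|P^{-1}P'-\tfrac12\,\mathrm{Id}\|\le\tfrac18.$$

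The map $Sx:=b'+P'x$ is therefore invertible and satisfies

$$S\mathbb B\subset b+\tfrac34P\mathbb B\subset K',\qquad S(3d\mathbb B)\supset b+\tfrac{9d-1}8P\mathbb B\supset K'.$$

Each of its $d^2+d$ coefficients has at most $C(d)\kappa^2$ possible values. This gives $\mathcal S_\kappa$.

Now let $T_0\mathbb B$ be the ball inscribed in $I^d$, which fits $K_0$. Every word $(\kappa_1,S_1,\dots,\kappa_m,S_m)$ with $S_r\in\mathcal S_{\kappa_r}$ determines nonrandom ellipsoids $E_r:=T_0S_1\cdots S_r\mathbb B$. Every chain as in the statement is fitted by the ellipsoids of some word with the same $\kappa_r$.

Put $A:=A_0+3$. Consider a word whose ellipsoids have disjoint projections on the $i$th axis and violate (2.9). Each hyperplane $x_i=k/N$ meets at most one of these ellipsoids, and the layers are independent. The probability that no $E_r$ contains a node is thus at most

$$\exp\Big(-\sum_rw(E_r)\Big)\le N^{-2}\prod_r\kappa_r^{-A_0-3}.$$

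The sum over all such words is at most $N^{-2}\sum_{m\ge1}\big(\sum_{\kappa\ge2}\kappa^{-3}\big)^m\le N^{-2}$. □

We call $\theta$ *admissible* if it lies in the event constructed in Lemma 2.6 for every $i=1,\dots,d$. This has probability at least $1-dN^{-2}$.

*Proof of Theorem* 2.5. Let $\theta$ be admissible. Estimate (2.8) is trivial for $\ell\le3\sqrt dN^{-1/q}$. As in the proof of Proposition 2.2, it therefore suffices to bound $\operatorname{meas}\{\tilde h_i<h_i-3\ell\}$ by the right-hand side of (2.8) for $\ell\ge N^{-1/q}$. The opposite sign is again handled by reversing the lines.

For $\ell$ bounded below, the bound follows from Proposition 2.2. We may thus assume

$$N^{-1/q}\le\ell\le\ell_0,$$

where $\ell_0=\ell_0(d,M)\le1$ is small. Then $N\ell\ge\ell_0^{1-q}$ is large, so (2.7) applies. We use the construction of §2.2 with $X=X_\theta^i$, and set

$$\Lambda:=N\ell^q\ge1,\qquad\varepsilon:=\frac{\ell^{1/d}}N=\frac{\ell^2}\Lambda.$$

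We claim that

$$\sum_{j=0}^J\rho_j\le C\,\frac\varepsilon\ell\,\big(W+\log(2\Lambda)\big). \tag{2.10}$$

Call an index $j<J$ *bad* if $\rho_j>\varepsilon s_j/\ell$. By (2.4), the other indices $j<J$ contribute at most $\varepsilon W/\ell$. By (2.7), $\rho_J\le C/N\le C\varepsilon/\ell$. For bad $j$, put

$$\lambda_j:=\rho_j/\varepsilon>1,\qquad K_j:=\{x\in\Sigma_j:\ F_j(x)<\rho_j\}.$$

These sets are convex, contain no node of $X_\theta^i$, and have disjoint projections on the $i$th axis. Also $a^j\in K_j$.

*Step 1. Every ellipsoid $E$ fitting $K_j$ satisfies $w(E)\ge c\lambda_j$.* Apply (2.6) with $\tau=\rho_j/(2C_0)$, which is less than $\ell/2$ by (2.7). It shows that $K_j$ contains a ball of radius $\rho_j/(2C_0M)$.

Next, $a^{j+1}$ is a maximizer at $y^{j+1}$, and $u^*(y^{j+1})\ge u^*(y^j)+a_i^j(t_{j+1}-t_j)$. Consequently,

$$F_j(a^{j+1})\le(t_{j+1}-t_j)(a_i^{j+1}-a_i^j)+M|a^{j+1}-a^j|^2\le Ms_j\,(a_i^{j+1}-a_i^j).$$

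Consider the initial part of the segment $[a^j,a^{j+1}]$ along which $x_i$ increases by $\sigma:=\varepsilon/(4M\ell)<\ell/2$. By convexity, $F_j\le Ms_j\sigma<\rho_j$ on this part, which therefore lies in $K_j$.

The set $K_j$ contains the half-sum of this segment and the ball, and $E$ contains a copy of $K_j$ reduced by the factor $3d$. So $E$ contains the $r$-neighbourhood of a segment along which $x_i$ increases by $\sigma/(6d)$, where

$$r:=\frac{\rho_j}{12dC_0M}<\frac1{2N}.$$

Since $N\sigma=\ell^{1/d-1}/(4M)$ is large for small $\ell_0$, at least $cN\varepsilon/\ell$ of the hyperplanes $x_i=k/N$ cross that segment. Each of them cuts $E$ in a set containing a $(d-1)$-dimensional ball of radius $r$. Such a ball contains at most one node, and the expected number of nodes in it is $N^{d-1}$ times its volume. As $N^d\varepsilon^d=\ell$, we conclude that

$$w(E)\ge c\,\frac{N\varepsilon}\ell\,(N\rho_j)^{d-1}=c\lambda_j^{d-1}\ge c\lambda_j.$$

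*Step 2. The sets $K_j$ vary slowly.* Let $j\ne k$ be bad, and let $s$ be the sum of the $s_l$ over $\min(j,k)\le l<\max(j,k)$. By (2.4),

$$s\ge\ell,\qquad|y^j-y^k|+|a^j-a^k|\le s.$$

We have $F_j=F_k+L$, where $L$ is affine with $|DL|\le2Ms$ and $L(a^j)\le0$. If $x\in K_k$, then $|x-a^k|<\sqrt{\rho_k}$ by (2.5), and so

$$F_j(x)\le\rho_k+2Ms(s+\sqrt{\rho_k})\le3M(\rho_k+s^2),\qquad|x_i-a_i^j|\le2s.$$

Since $F_j$ is convex and vanishes at $a^j$, the point $a^j+(x-a^j)/\kappa$ belongs to $K_j$ for

$$\kappa:=\big\lceil7M\lambda_j\lambda_k\Lambda(s/\ell)^2\big\rceil.$$

This number is symmetric in $j$ and $k$. Thus $K_j$ and $K_k$ are $\kappa$-close, with

$$\log\kappa\le C+\log\lambda_j+\log\lambda_k+\log\Lambda+2s/\ell. \tag{2.11}$$

Moreover, $K_j$ contains a ball of radius $c\varepsilon\ge cN^{-2}$, so it is $\lceil CN^2\rceil$-close to $I^d$.

*Step 3. Summation.* Apply Lemma 2.6 to the sets $K_j$, with the bad indices in increasing order. There are at most $1/\ell$ of them. The numbers $s$ attached to consecutive pairs add up to at most $W$. Also

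$$\log N=\log\Lambda+q\log(1/\ell)\le\log\Lambda+2/\ell.$$

Step 1, (2.9), and (2.11) now yield

$$c\sum_{j\ \mathrm{bad}}\lambda_j\le\frac C\ell\big(W+\log(2\Lambda)\big)+2A\sum_{j\ \mathrm{bad}}\log\lambda_j.$$

The inequality $2A\log\lambda\le c\lambda/2+C$ allows us to absorb the last sum. This proves (2.10).

Insert (2.10) into Lemma 2.4 and integrate over $y'$. Since $\varepsilon/\ell^2=1/\Lambda$ and $\int W\le1+d$, we obtain (i).

For (ii), write $\ell=rN^{-1/q}$. When $r\ge1$, the measure in (2.8) is at most $Cr^{-q}\log(2r)$. It vanishes for $\ell>\sqrt d$. Hence

$$\|\tilde h-h\|_{L^p}^p\le CN^{-p/q}\Big(1+\int_1^{\sqrt dN^{1/q}}r^{p-q-1}\log(2r)\,dr\Big).$$

This gives the result for $p\le q$. The case $p>q$ follows from the case $p=q$, because $|\tilde h-h|\le\sqrt d$. □

*Remark* 2.7. The algorithm returns maximizers only for $y\in I_N^d$. Their piecewise constant extension also satisfies the estimates in (ii).

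Indeed, let $f$ be convex on $\mathbb R^d$ with subgradients in $I^d$, and let $\bar h(y)$ be a subgradient of $f$ at the node of $I_N^d$ nearest to $y$. Put $r:=\sqrt d/N$, $R:=2\sqrt d\,r$, and

$$\omega(y):=\sum_{i=1}^d\big[f(y+Re_i)+f(y-Re_i)-2f(y)\big].$$

At a point of differentiability $y$, subtract from $f$ its tangent plane. The result lies between $0$ and $\omega(y)$ on the convex hull of the points $y\pm Re_i$, which contains the ball of radius $2r$ about $y$. Thus $|\bar h(y)-Df(y)|\le\omega(y)/r$. Integration along coordinate lines gives $\int_{I^d}\omega\le dR^2$. So $\|\bar h-Df\|_{L^1}\le C/N$, and by boundedness $\|\bar h-Df\|_{L^p}\le CN^{-1/p}$. We apply this to $f=u_{X_\theta}^*$, which is finite for $N\ge M\sqrt d$.

**3. Optimality of the estimates.** A method that sees only the restriction of $u$ to $X$ returns the same answer for two functions that agree on $X$. On one of them, its error is at least half the distance between their argument functions. The following theorem therefore applies to every such method.

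THEOREM 3.1. *There are constants $M_0$ and $c>0$, depending only on $d$, with the following property. For every finite set $X\subset I^d$, in each case below, there are $M_0$-Lipschitz functions $u,\hat u\in\mathcal C_{M_0}$ that agree on $X$ and whose argument functions $h,\hat h$ satisfy the stated bound.*

(i) *If $X$ has at most $n$ points, $\|h-\hat h\|_{L^1(I^d)}\ge cn^{-1/(2d-1)}$.*

(ii) *If $X$ lies in $m$ hyperplanes parallel to a common line, $\|h-\hat h\|_{L^1(I^d)}\ge cm^{-1/2}$.*

(iii) *If $X$ has at most $n$ points, $\|h-\hat h\|_{L^p(I^d)}\ge cn^{-1/(dp)}$ for $1\le p<\infty$.*

*In* (i) *and* (ii), *$u-|x|^2/2$ and $\hat u-|x|^2/2$ are convex.*

*Proof.* Let $x^0$ be the centre of $I^d$. Adding $x^0\cdot x$ to both functions translates the slopes by $x^0$. We may therefore work with slopes $|y|\le1/2$.

Choose a unit vector $\xi$, a vector $\zeta\perp\xi$ with $|\zeta|\le1/4$, and a number $0<\delta\le1/16$. Write $x=x^0+\zeta+s\xi+x'$ with $x'\perp\xi$. For the integers $|j|\le1/(16\delta)$, set

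$$g_j(x):=|x'|+\tfrac12(s-j\delta)^2,\qquad D_j:=\{g_j<\delta^2/8\}.$$

The caps $D_j$ are disjoint, and there are at least $1/(16\delta)$ of them. Let $\mathcal J$ be the set of those $j$ for which $D_j\cap X=\emptyset$. Define

$$u(x):=|x'|+\tfrac12|x'|^2+s^2,\qquad\hat u:=u+\sum_{j\in\mathcal J}(\delta^2/8-g_j)^+.$$

These functions agree on $X$. After subtraction of $\frac12(|x'|^2+s^2)$, the first becomes $|x'|+s^2/2$, and the second becomes the maximum of this function and finitely many affine functions. This proves the convexity assertion. Their values and Lipschitz constants are bounded in terms of $d$.

Let $y=\tau\xi+y'$ with $y'\perp\xi$ and $|\tau|,|y'|\le1/4$. Then

$$G_y(x):=u(x)+u^*(y)-x\cdot y=|x'|-x'\cdot y'+\tfrac12|x'|^2+(s-\tau/2)^2,$$

and $e(y):=u^*(y)-\hat u^*(y)$ is the minimum of $G_y+\hat u-u$.

For $\tau=2j\delta$ with $j\in\mathcal J$, we have $G_y\ge g_j/2$, so $e(y)\ge\delta^2/16$. For $\tau=(2j+1)\delta$, the zero of $G_y$ lies in no cap, so $e(y)=0$. Since $De=h-\hat h$ almost everywhere, integration in $\tau$ and then in $y'$ gives

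$$\|h-\hat h\|_{L^1}\ge c\,\delta^2\,\#\mathcal J. \tag{3.1}$$

Now choose $\zeta$ uniformly at random. A given node lies in some cap with probability at most $\delta^{2d-2}$. With $\delta:=n^{-1/(2d-1)}/16$, the expected number of occupied caps is at most $n\delta^{2d-2}\le1/(32\delta)$. Hence $\#\mathcal J\ge1/(32\delta)$ for some $\zeta$, and (3.1) gives (i).

For (ii), take $\xi$ parallel to all the hyperplanes. The line $x'=0$ passes within $\delta^2/8$ of a given one with probability at most $C(d)\delta^2$. If $\delta$ is a small multiple of $m^{-1/2}$, all caps are therefore empty for some $\zeta$. Again (3.1) applies.

For (iii), a volume comparison gives $a\in I^d$ with $\operatorname{dist}(a,X)\ge\varepsilon:=cn^{-1/d}$. Choose $b\in I^d$ with $|a-b|=1/2$, and set

$$u(x):=|x-a|\,|x-b|,\qquad\hat u(x):=\max\{|x-a|,\varepsilon\}\,|x-b|.$$

These functions agree on $X$. Each is a product of two nonnegative convex 1-Lipschitz functions, and so becomes convex when $|x|^2$ is added.

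Let $|y|\le1/8$. Where $|x-a|\le|x-b|$ we have $|x-b|\ge1/4$. There the maximum of $x\cdot y-u(x)$ is $a\cdot y$, attained at $a$, while $x\cdot y-\hat u(x)\le a\cdot y-\varepsilon/8$. Where $|x-b|\le|x-a|$, both expressions have the maximum $b\cdot y$, attained at $b$. Thus $h=a$ and $\hat h=b$ on

$$\{y:\ |y|\le1/8,\quad0<(a-b)\cdot y<\varepsilon/8\},$$

a set of measure at least $c\varepsilon$. □

*Remark* 3.2. With $n=dN^d$, part (i) shows that Theorem 2.5(ii) is sharp for $p<q$. Part (iii) shows that it is sharp up to the logarithm for $p\ge q$. The functions in (iii) are not convex, and we do not determine the best order for convex functions when $p>q$.

Part (ii) applies to any union of $d-1$ product or staggered grids with $N$ layers each, however they are oriented, because $d-1$ families of parallel hyperplanes have a common direction. So Proposition 2.2 gives the exact order on $I_N^d$, and the number $d$ of grids in (2.1) cannot be reduced.

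**4. Application to Hamilton–Jacobi equations.** Consider the problem

$$v_t+H(Dv)=0\quad\text{in }\mathbb R^d\times(0,\infty),\qquad v(\cdot,0)=v_0, \tag{4.1}$$

under the hypotheses

$$\begin{cases}v_0\ \text{is convex, Lipschitz with constant }L>0,\text{ and of class }C_{\rm loc}^{1,1/(2d-1)},\\ H\in C^{1,1}_{\rm loc}(\mathbb R^d).\end{cases} \tag{H}$$

No convexity of $H$ is assumed. By Hopf's formula [H], [BE], the viscosity solution is $v(\cdot,t)=(v_0^*+tH)^*$, with transforms taken over $\mathbb R^d$.

Fix $t,R>0$, and define the cubes

$$Q:=[-R,R]^d,\qquad Q_2:=[-L,L]^d,\qquad Q_1:=[-R',R']^d,$$

where $R':=R+1+t\max_{Q_2}|DH|$. Let $Z_N$ be the uniform grid of $(N+1)^d$ points in $Q_1$, faces included. Let $Y_\theta$ be the image of $X_\theta$ under the homothety from $I^d$ onto $Q_2$. The scheme is

$$g_N(y):=\max_{z\in Z_N}\{z\cdot y-v_0(z)\},\qquad v_N(x):=\max_{y\in Y_\theta}\{x\cdot y-g_N(y)-tH(y)\}. \tag{4.2}$$

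For almost every $x$, the maximizer in the second formula is $Dv_N(x)$.

THEOREM 4.1. *Assume* (H), *and let $\theta$ be admissible. Then, for $1\le p<2-1/d$,*

$$\|Dv_N-Dv(\cdot,t)\|_{L^p(Q)}\le CN^{-d/(2d-1)},$$

*where $C$ does not depend on $N$ or $\theta$. The maximizers at the $N^d$ points of the uniform grid of $Q$ can be computed in $O(N^d)$ operations, and their piecewise constant extension satisfies the same estimate.*

We first check that truncation to the cubes does not change the solution. This is a variant of [C, Prop. 4.2] in which the gradient image of $v_0$ is not needed.

PROPOSITION 4.2. *Assume* (H), *and let $g(y):=\max_{z\in Q_1}\{z\cdot y-v_0(z)\}$. Then*

$$v(x,t)=\max_{y\in Q_2}\{x\cdot y-g(y)-tH(y)\}\qquad\forall\ x\in Q. \tag{4.3}$$

*Proof.* Let $\bar g$ equal $g$ on $Q_2$ and $+\infty$ elsewhere. Since $v_0^*=+\infty$ outside $Q_2$, we have $\bar g\le v_0^*$. Hence the right-hand side of (4.3) is at least $v(x,t)$, and $\bar g^*\ge v_0$. The definition of $g$ gives $\bar g^*\le v_0$ on $Q_1$, so $\bar g^*=v_0$ there.

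Let $y$ be a maximizer in (4.3). The first-order condition says that $z:=x-tDH(y)$ is a subgradient of $\bar g$ at $y$. Thus $y$ is a subgradient of $\bar g^*$ at $z$. As $z$ is interior to $Q_1$, it is also a subgradient of $v_0$ at $z$. Therefore $g(y)=z\cdot y-v_0(z)=v_0^*(y)$, which gives the reverse inequality. □

*Proof of Theorem* 4.1. Let $z$ realize $g(y)$, and let $\hat z$ be a nearest point of $Z_N$. In each coordinate $k$, either $z_k=\pm R'$ and $\hat z_k=z_k$, or $y_k=\partial_kv_0(z)$. Hence $(y-Dv_0(z))\cdot(\hat z-z)=0$, and

$$0\le g(y)-g_N(y)\le v_0(\hat z)-v_0(z)-Dv_0(z)\cdot(\hat z-z)\le CN^{-1-1/(2d-1)}=CN^{-2/q}.$$

The function $g+tH$ is Lipschitz and semiconvex on $Q_2$. Map $Q_2$ and $Q$ onto $I^d$ by homotheties. Then (4.3) becomes, up to a positive factor and an affine term, the transform (1.1) of a function in some $\mathcal C_M$. By the last display, the maximizer in (4.2) becomes an $\eta$-argument function for this function and $X_\theta$, with $\eta\le MN^{-2/q}$ after $M$ is enlarged. Theorem 2.5(ii) gives the estimate. Remark 2.7, applied to the rescaled $v_N$, gives it for the piecewise constant extension.

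It remains to count operations. To compute $g_N$ on the $i$th staggered grid, first transform in the variable $z_i$, at the $N$ values taken by $y_i$. For each of these values, the remaining transform is between two product grids of dimension $d-1$. The total cost is $O(N^d)$. The second transform is covered by Proposition 2.1. □

*Remark* 4.3. The propagating surface of [C, §5] satisfies (H) with $d=2$, so the scheme (4.2) approximates its gradient with order at least $2/3$ in $L^1_{\rm loc}$.

Smoothness of class $C^{1,1}$ in the datum does not remove the obstructions of §3. The functions in Theorem 3.1(i) and (ii) are uniformly convex on a cube, so they are the transforms of convex Lipschitz data of class $C^{1,1}$. Already for $H=0$, a method that uses only the values of $v_0^*$ at $O(N^d)$ prescribed slopes therefore has worst-case $L^1$ order at most $d/(2d-1)$ for the gradient. If the slopes form a Cartesian grid with $N$ points per side, its order is at most $1/2$.
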